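\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\chr}{char}

\begin{document}

\title{On the Size of Multiple-Unicast Networks with a Prescribed Rate and Prescribed Characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai showed that a multiple-unicast network can be made linearly solvable at a given rate $\frac kn$ in exactly the characteristics from a given finite or co-finite set. Their networks have $\Omega(knq^2)$ edges, where $q$ is the product of the finitely many primes included or excluded. We determine how far this size can be reduced. Suppose that these primes are $j$ of the first $N$ primes, where $1\le j\le N/2$, and let $B=\log_2\binom Nj$. Then $O\big(\frac kn+\frac nk+\frac{B}{\log(B+1)}\big)$ edges suffice. At every rate, this bound is optimal up to an absolute constant for all but a fraction $2^{-B/2}$ of the sets. For $k\le n$ it is attained by planar networks of treewidth two.
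\end{abstract}

\section{Introduction}
Linear codes achieve the capacity of a multicast network in every characteristic \cite{ahlswede,li}. For other demands the characteristic matters, as the Fano and non-Fano networks show \cite{insuff}. Dougherty \textit{et al.} \cite{poly} encoded arbitrary polynomial equations in scalar linear solvability. Rai and Dey \cite{raidey} obtained every finite or co-finite set of characteristics for vector linear codes of rate $1$. Das and Rai \cite{dasrai} then did the same for multiple-unicast networks at every positive rational rate $\frac kn$.

These last networks are large. Let $q$ be the product of the primes in the finite set, or in the complement of the co-finite set. The networks of \cite{dasrai} have $\Theta(knq^2)$ edges before they are converted to multiple-unicast form. The later families in \cite{dasrai2,connelly,pena} also grow at least linearly with $q$. At rate $1$, known tools do better. A single characteristic $p$ is forced by a matroid with $O(\log p)$ elements \cite{brylawski}. More generally, $q$ can be computed from $1$ in $O(\log q/\log\log q)$ ring operations \cite{demelo}, and a von Staudt construction \cite{poly,kpy} encodes each operation at constant cost. Two losses remain. If the set contains half of the first $N$ primes, the resulting size has order $N$, while counting only gives a lower bound of order $N/\log N$. Moreover, passing to rate $\frac kn$ by replicating edges and messages multiplies the size by a factor that grows with $k$ and $n$, even when $\frac kn$ is close to $1$.

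In this paper we remove both losses. Consider $j$ of the first $N$ primes, with $1\le j\le N/2$, and put $B=\log_2\binom Nj$. We show that this set and its complement are each realized at rate $\frac kn$ by a multiple-unicast network with
\[
O\Big(\frac kn+\frac nk+\frac{B}{\log(B+1)}\Big)
\]
edges. Thus the cost of the rate is added to the cost of the primes, and it depends only on the value of the fraction. As in \cite{dasrai}, there is a $(k,n)$ linear solution in the allowed characteristics, and there is no $(dk,dn)$ linear solution, for any $d$, in the others. A matching lower bound holds at every rate for all but $2^{B/2}$ of the $2^B$ sets. For $k\le n$ our networks are planar and have treewidth two, which is the least possible treewidth.

The first loss is removed by letting the code compute the binary digits of the characteristic and look them up in a compressed table. The second is removed by collecting all constraints in one rank condition, proving a quantitative gap for that rank, and moving the gap to the required position with a small gadget. We use classical ideas from circuit complexity \cite{strassen,lupanov,sholomov}, from index coding \cite{baryossef,riis,maleki} and from two-unicast reductions \cite{kamath,fahim}. Each is credited where it appears.

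Section~\ref{sec2} fixes the definitions. Section~\ref{sec3} constructs the rank condition, and Section~\ref{sec4} turns it into networks. Section~\ref{sec5} proves the lower bounds, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
A \emph{multiple-unicast network} is a finite directed acyclic graph with one or more sessions. Each session has its own source, without incoming edges, and its own terminal, without outgoing edges. All edges have unit capacity. Parallel edges are allowed and are counted separately. Planarity and treewidth refer to the underlying simple undirected graph.

In a $(k,n)$ \emph{linear code} over a finite field $\F$, each source generates a vector in $\F^k$. Each edge carries a vector in $\F^n$ that is a linear function of the vectors available at its tail. The code is a \emph{solution} if every terminal can recover the vector of its source linearly. A network \emph{realizes} a set $Q$ of primes at rate $\frac kn$ if $Q$ is the set of characteristics of the finite fields over which it has a $(dk,dn)$ linear solution for some $d\ge1$.

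We write $r=\frac kn$. Logarithms have base $2$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For $1\le j\le N/2$, let $\mathcal P(N,j)$ be the family of $j$-element subsets of the first $N$ primes, and put
\[
B=\log\binom Nj,\qquad \Phi=\frac{B}{\log(B+1)}.
\]
Note that $j\log(N/j)\le B\le N$ and $1\le\Phi\le B$.

A \emph{program} of length $S\ge1$ is a sequence $y_0=1,y_1,\dots,y_S$. Each $y_l$ with $l\ge1$ is specified as the sum, difference or product of two earlier terms, or as the test $[y_i\ne0]\in\{0,1\}$ of an earlier term. The program \emph{accepts} the set of primes $p$ for which evaluation in $\F_p$ gives $y_S=0$.

A \emph{recovery system} $\Sigma$ consists of a finite set $V$ of variables and a list of rules $(v\,|\,R)$, where $v\in V$ and $R\subseteq V\setminus\{v\}$. Its size is $|V|$ plus the sum of $1+|R|$ over the rules. A \emph{code} for $\Sigma$ is a subspace $C\subseteq(\F^d)^V$ on which, for every rule $(v\,|\,R)$, the coordinate $x_v$ is a linear function of $(x_w)_{w\in R}$. Let $g_\Sigma(\F,d)$ be the largest dimension of a code. This quantity is additive under disjoint unions, because the projections of a code to the two parts are codes.

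A system is \emph{simple} if every variable $v$ has exactly one rule $(v\,|\,R(v))$. It is \emph{partitioned} if, in addition, any two of the sets $R(v)$ are equal or disjoint. A matrix $H$ with $d\times d$ blocks \emph{fits} a simple system if $H_{vv}=I$ and $H_{vw}=0$ for $w\notin R(v)\cup\{v\}$. Let $\rho_\Sigma(\F,d)$ be the least rank of such a matrix. The kernel of a fitting matrix is a code, and every code lies in such a kernel. Hence
\begin{equation}\label{dual}
\rho_\Sigma(\F,d)=|V|d-g_\Sigma(\F,d).
\end{equation}
This is the usual duality between minrank and linear guessing number \cite{baryossef,riis}.

\section{A small recovery system having low rank iff the characteristic belongs to a given finite/co-finite set of primes}\label{sec3}

\subsection{Program accepting the given set of primes}
For sparse sets we compute the product of the primes, as in \cite{demelo}. For dense sets we first find the characteristic by Strassen's block-factorial method \cite{strassen}. What remains is a partially defined Boolean function. Bounds for such functions go back to Sholomov \cite{sholomov}. We derive the one that we need from a cascade of Bloom filters, as used in \cite{bloomier}.

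\begin{lemma}\label{program}
For every $P\in\mathcal P(N,j)$, both $P$ and its complement are accepted by programs of length $O(\Phi)$.
\end{lemma}
\begin{IEEEproof}
The value $1-[y\neq0]$ vanishes exactly when $y$ does not, so it is enough to treat $P$. The $N$th prime satisfies $p_N=O(N\log N)$.

Suppose that $j\le N^{0.9}$. The product $q$ of the primes in $P$ has $\ell=O(j\log N)=O(B)$ binary digits. Tabulate the integers $0,\dots,2^w$, where $w=\lceil\frac12\log\ell\rceil$, and evaluate $q$ by Horner's rule in base $2^w$. The length is $O(\ell/\log\ell)=O(\Phi)$.

Now suppose that $j>N^{0.9}$. On $\{0,1\}\subseteq\F_p$, the operations $yy'$ and $1-y$ are AND and NOT, so a program can simulate a Boolean circuit at constant cost per gate.

\emph{Finding $p$.} Let $s$ be the least power of two with $s^2\ge p_N$, and let $f(Z)=(Z+1)\cdots(Z+s)$. Over any commutative ring, the coefficients of $f$ and its values at $s$ points can be computed with $O(s^{1.6})$ additions, subtractions and multiplications. This is subproduct-tree evaluation with Karatsuba multiplication \cite[Chs.~8--10]{gathen}. Compute $f(as)$ for $0\le a<s$.

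One of these values vanishes if and only if $p\le s^2$. In that case the least such $a$ satisfies $as<p\le as+s$. Tests and running products give the indicator vector of this $a$, and hence the field element $as$, in $O(s)$ steps. In the same way we obtain the indicator vector of the least $i\in\{1,\dots,s\}$ with $as+i=0$ in $\F_p$. Then $p-1=as+(i-1)$ as integers, and each binary digit of $p-1$ is a sum of indicators. The total cost, including a comparison of $p$ with $p_N$, is $O(s^{1.6})=O(N^{0.85})$. We reject all $p>p_N$.

\emph{Filters.} Identify each of the first $N$ primes with the string of $O(\log N)$ bits just computed. Let $A,A'$ be disjoint sets of such strings, with $|A|\le J$ and $1\le J\le N$. Take a uniformly random $\F_2$-linear map $\eta$ to strings of $\lceil\log 2J\rceil$ bits. Each element of $A'$ is mapped into $\eta(A)$ with probability at most $\frac12$. Every Boolean function of $w$ bits has a circuit of size $O(2^w/w)$ \cite{lupanov}, and we apply this to membership in $\eta(A)$. For a suitable $\eta$ we obtain a circuit of size
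\[
O\big(J/\log(J+1)+\log^2N\big)
\]
that outputs $1$ on all of $A$ and on at most half of $A'$.

\emph{Testing membership in $P$.} Apply $\lceil\log(N/j)\rceil$ successive filters with $A=P$. At most $j$ of the other primes survive. It remains to separate two sets $A,A'$, each of size at most $J=j$.

Take a filter $\varphi$ that passes $A$ and at most half of $A'$, and a filter $\varphi'$ that passes $A'$ and at most half of $A$. Suppose that $\psi$ is $1$ on the part of $A$ passed by $\varphi'$, and $0$ on the part of $A'$ passed by $\varphi$. Then $\varphi\wedge(\neg\varphi'\vee\psi)$ is $1$ on $A$ and $0$ on $A'$. We construct $\psi$ recursively, with $\lfloor J/2\rfloor$ in place of $J$, until both sets are empty. The recursion costs $O(j/\log j+\log^3N)$. The whole program therefore has length
\[
O\Big(N^{0.85}+\frac{j\log(N/j)}{\log N}\Big)=O(\Phi),
\]
where we used $\Phi\ge N^{0.9}/\log(N+1)$.
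\end{IEEEproof}

\subsection{Recovery system simulating a program}
The next lemma is a von Staudt construction with matrix entries; see \cite{kpy} for the exact version. We need an approximate version in which the errors grow only linearly with the length of the program.

\begin{lemma}\label{staudt}
Let a program of length $S$ accept $Q$. There are an integer $T$ with $2\le T=O(S)$ and a system of size $O(S)$, with a rule for every variable, such that for all $\F$ and $d$,
\begin{align*}
g(\F,d)&=3d &&\text{if }\chr\F\in Q,\\
g(\F,d)&\le(3-1/T)d &&\text{if }\chr\F\notin Q.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Take an unknown $X_l$ for each $y_l$, with $X_0=1$. Write each arithmetic step as an equation of the form $X_i+X_{i'}=X_l$ or $X_iX_{i'}=X_l$. For a test $y_l=[y_i\ne0]$, take a new unknown $X_u$ and write
\begin{equation}\label{test}
X_uX_i=X_l,\qquad X_lX_i=X_i.
\end{equation}
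Finally, write $X_S+X_S=X_S$. Including $X_0=1$, there are at most $2S+2$ equations.

The system has variables $\alpha,\beta,\kappa$, three variables $\lambda_i,\mu_i,\nu_i$ for each unknown $X_i$, and a separate variable $\sigma$ for each sum equation. Its rules are listed below.
\begin{enumerate}
\item $(\lambda_i|\alpha,\beta)$, $(\mu_i|\alpha,\kappa)$, $(\nu_i|\kappa,\beta)$ for all $i$.
\item $(\alpha|\lambda_i,\beta)$, $(\alpha|\mu_i,\kappa)$, $(\kappa|\nu_i,\beta)$ for all $i$.
\item $(\beta|\alpha,\lambda_0)$ and $(\beta|\kappa,\nu_0)$.
\item $(\lambda_i|\mu_i,\nu_0)$ and $(\lambda_i|\mu_0,\nu_i)$ for all $i$.
\item $(\lambda_l|\mu_i,\nu_{i'})$ for each equation $X_iX_{i'}=X_l$.
\item $(\sigma|\lambda_i,\kappa)$, $(\lambda_i|\sigma,\kappa)$, $(\sigma|\mu_0,\beta)$, $(\lambda_l|\sigma,\nu_{i'})$ for each equation $X_i+X_{i'}=X_l$.
\end{enumerate}
We denote the coordinates of a codeword by the names of the variables. All of them are determined by $\alpha,\beta,\kappa$, so $g\le3d$.

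If $\chr\F\in Q$, the equations have a scalar solution. Let $\alpha,\beta,\kappa$ range over $\F^d$ and put
\begin{align*}
\lambda_i&=\alpha+X_i\beta,&\mu_i&=\alpha+X_i\kappa,\\
\nu_i&=\kappa-X_i\beta,&\sigma&=\alpha+X_i\beta+\kappa.
\end{align*}
Since $\mu_i-X_i\nu_{i'}=\alpha+X_iX_{i'}\beta$ and $\sigma-\nu_{i'}=\alpha+(X_i+X_{i'})\beta$, all the rules hold. Hence $g=3d$.

Conversely, take a code of dimension $3d-\delta$, viewed as a subspace of the space of triples $(\alpha,\beta,\kappa)$. Extend the other coordinates to all triples, using the rules in 1) and the first rule in 6). Write $\approx$ when two linear maps differ by a map of rank $O(\delta)$. Every conclusion below uses a bounded number of rules, so its implied constant is absolute. A rule $(v|w,w')$ gives $v\approx Aw+A'w'$ for some matrices $A,A'$, and we may compare the coefficients of $\alpha$, $\beta$ and $\kappa$ in this relation.

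If $A\Gamma\approx I$, then $\Gamma$ has corank $O(\delta)$, so $\Gamma\approx G$ for an invertible $G$. Multiplying a coordinate by an invertible matrix preserves all rules. By 2), we may therefore assume that
\[
\lambda_i\approx\alpha+X_i\beta,\quad \mu_i\approx\alpha+X_i'\kappa,\quad \nu_i\approx\kappa-X_i''\beta
\]
for some $d\times d$ matrices $X_i,X_i',X_i''$. By 3), $X_0\approx G$ and $X_0''\approx G''$ with $G,G''$ invertible. Multiply $\alpha$ and all $\lambda_i,\mu_i$ by $G^{-1}$, and multiply $\kappa$ and all $\nu_i$ by $(G'')^{-1}$. The displayed forms persist, now with $X_0\approx X_0''\approx I$.

For a rule $(\lambda_l|\mu_i,\nu_{i'})$, the coefficients of $\alpha$ and $\kappa$ give $A\approx I$ and $A'\approx-X_i'$. The coefficient of $\beta$ then gives $X_l\approx X_i'X_{i'}''$. Thus 4) gives $X_i\approx X_i'\approx X_i''$, and 5) gives the product equations.

In 6), the first two rules let us normalize $\sigma\approx\alpha+X_i\beta+Y\kappa$. The third gives $Y\approx I$. In the fourth we get $A\approx I$ and $A'\approx-I$, and so $X_l\approx X_i+X_{i'}$.

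Every equation thus holds with an error matrix of rank at most $K\delta$, for an absolute positive integer $K$. Put $T=K(2S+2)$. If $\delta<d/T$, some vector $z\ne0$ lies in the kernels of all the error matrices. We claim that $X_lz=y_lz$ for $0\le l\le S$, and argue by induction. The claim is clear for $l=0$ and for sums and differences. For a product, $X_lz=X_iX_{i'}z=y_iy_{i'}z$. For a test with $y_i=0$, the first equation of \eqref{test} gives $X_lz=0$. If $y_i\ne0$, the second gives $X_lz=z$. This proves the claim. The final equation gives $X_Sz=0$, so $y_S=0$ and $\chr\F\in Q$.
\end{IEEEproof}

We next bring systems into the form needed for unicast demands. The splitting step follows the reduction from groupcast to unicast index coding in \cite{maleki}.

\begin{lemma}\label{normal}
Let $\Sigma$ have a rule for every variable. There are a partitioned system $\Sigma'$, larger by at most a constant factor, and an integer $m_0\ge0$ such that $g_{\Sigma'}(\F,d)=g_\Sigma(\F,d)+m_0d$ for all $\F$ and $d$.
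\end{lemma}
\begin{IEEEproof}
Let $v$ have the rules $(v|R_1),\dots,(v|R_\ell)$, with one repeated if necessary so that $\ell\ge2$. Replace $v$ by copies $v_1,\dots,v_\ell$ with the rules $(v_i|v_{i+1})$, cyclically, and $(v_i|R_i)$. Each variable in $R_i$ is represented by its first copy. The copies determine one another, so $g$ is unchanged. There are now $m_0$ variables, say, each with exactly two rules.

Next, replace each variable $v$ with rules $(v|R_1),(v|R_2)$ by two halves $v',v''$ with rules $(v'|v'',R_1^*)$ and $(v''|v',R_2^*)$. Here $R^*$ contains both halves of every variable in $R$. Writing $x_v=x_{v'}+x_{v''}$ in all possible ways raises the dimension of a code by $m_0d$.

Conversely, in a code for the new system there are matrices $A,A'$ such that $x_{v'}-Ax_{v''}$ is determined by $R_1^*$ and $x_{v''}-A'x_{v'}$ is determined by $R_2^*$. The kernels of these two expressions in $\F^{2d}$ both have dimension $d$, so they have a common complement $L_v$. Requiring $(x_{v'},x_{v''})\in L_v$ for every $v$ lowers the dimension by at most $m_0d$. Both expressions are injective on $L_v\cong\F^d$, so the result is a code for the previous system.

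The system is now simple. For each $v$ and each $w\in R(v)$, add a variable $\langle v,w\rangle$ with recovery set $\{w\}$, and replace $R(v)$ by $\{\langle v,w\rangle:w\in R(v)\}$. The new coordinates are functions of the old ones and can be taken to be copies. So $g$ is unchanged, and the system is partitioned.
\end{IEEEproof}

\subsection{Recovery system with a prescribed threshold}
The gap $1/T$ in Lemma~\ref{staudt} starts at an integer. To move it, we use the index coding problem with neighbouring side information, whose rate was found in \cite{maleki}. That problem has quadratic size, so we give a version of linear size.

\begin{lemma}\label{tune}
For integers $T\ge2$ and $2T\le M\le3T$, there is a simple system of size $O(T)$ with $g(\F,d)=Md-\lceil Md/T\rceil$ for all $\F$ and $d$.
\end{lemma}
\begin{IEEEproof}
Begin with the variables $\mathbb Z_M$. Let $R(i)$ consist of the variables at cyclic distance $1,\dots,T-1$ from $i$. We first show that $\rho=\lceil Md/T\rceil$ for this system.

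Let $H$ fit it, and let $V_i$ be the image of block column $i$. Projection to block $i$ is injective on $V_i$ and vanishes on $V_{i+T}+\dots+V_{i+M-T}$. Let $W_\ell$ be the average over $i$ of $\dim(V_{i+1}+\dots+V_{i+\ell})$. Then
\[
W_1=d,\quad W_{T+1}\ge2d,\quad \rank H\ge d+W_{M-2T+1}.
\]
By submodularity of dimension, $W_\ell$ is concave for $1\le\ell\le T+1$. Hence $W_{M-2T+1}\ge d+(M-2T)d/T$, and $\rank H\ge Md/T$.

For the other direction, put $L=\lceil Md/T\rceil\le3d$. Let $E_i$ be the $L\times d$ matrix whose columns are the unit vectors numbered $\lfloor iL/M\rfloor+1,\dots,\lfloor iL/M\rfloor+d$ modulo $L$. Since $TL/M\ge d$, these sets of numbers are disjoint for indices at distance at least $T$. So the blocks $H_{il}=E_i^{\mathsf T}E_l$ form a fitting matrix of rank at most $L$. On its kernel,
\begin{equation}\label{window}
x_i=-E_i^{\mathsf T}\sum_{l\in R(i)}E_lx_l .
\end{equation}

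To reduce the size, cut $\mathbb Z_M$ into intervals of length $T-1$ and at most one shorter interval. For every initial segment $J$ of an interval, add three variables. The recovery set of each consists of the last element of $J$ and the three variables of the preceding initial segment, if there is one. Do the same for final segments, in the opposite direction. Each $R(i)$ consists of two arcs of length $T-1$, so it is a disjoint union of at most six of these segments. Replace $R(i)$ by the variables of those segments. The size is now $O(T)$.

The coordinates added for $J$ are functions of $(x_l)_{l\in J}$. So every code for the new system projects injectively to a code for the old one. The optimal code \eqref{window} extends to the new system if we store $\sum_{l\in J}E_lx_l\in\F^L$ in the three coordinates for $J$. Hence $g$ is unchanged, and \eqref{dual} gives its value.
\end{IEEEproof}

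Call a real number $\theta$ a \emph{threshold for $Q$} of a simple system if, for all $\F$ and $d$,
\begin{equation}\label{thr}
\begin{aligned}
\rho(\F,d)&\le\lceil\theta d\rceil&&\text{when }\chr\F\in Q,\\
\rho(\F,d)&>\theta d&&\text{when }\chr\F\notin Q.
\end{aligned}
\end{equation}

\begin{lemma}\label{core}
There is an absolute integer $K_0$ with the following property. Let a program of length $S$ accept $Q\neq\emptyset$, and let $\xi$ be real. Then some partitioned system of size at most $K_0S$ has a threshold $\theta$ for $Q$ with $\theta\equiv\xi\pmod1$ and $0\le\theta\le K_0S$.
\end{lemma}
\begin{IEEEproof}
Assume that $0\le\xi<1$. Take $T$ from Lemma~\ref{staudt} and put $M=2T+\lfloor\xi T\rfloor$, so that
\[
M/T\le2+\xi<(M+1)/T.
\]
Apply Lemma~\ref{normal} to the disjoint union of the systems of Lemmas~\ref{staudt} and~\ref{tune}. Suppose that the result has $m$ variables, and put $m_1=m-m_0-M-3$. By \eqref{dual}, $\rho=m_1d+\lceil Md/T\rceil$ when $\chr\F\in Q$. Otherwise $\rho\ge m_1d+(M+1)d/T$. Hence $\theta=m_1+2+\xi$ is a threshold. It is at most $m=O(S)$. It is nonnegative because $Q\ne\emptyset$ and $\rho\ge0$ for every $d$.
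\end{IEEEproof}

Adding an isolated variable $v$, with $R(v)=\emptyset$, increases $\rho$ by $d$ and the threshold by $1$. The system remains partitioned. We call this operation \emph{padding}.

\section{A multiple-unicast network with few edges having a rate $\frac kn$ linear solution iff the characteristic belongs to the given set}\label{sec4}
In the two lemmas of this section, $Q$ is a nonempty set of primes accepted by a program of length $S$.

\subsection{Network of treewidth two}
Put $c=\lceil rK_0S\rceil$. Apply Lemma~\ref{core} with $\xi=c/r$, and pad the system until its threshold is $\theta=c/r$. It then has $m=O(S+1/r)$ variables. Partition the variables into blocks so that every nonempty $R(v)$ is a block, and add one empty block.

The network $\mathcal N_1$ has a session $(s_v,t_v)$ for each variable $v$. Its intermediate nodes are $u,u'$ and two nodes $f_Z,f'_Z$ for each block $Z$. A \emph{bundle} means $\lceil r\rceil$ parallel edges. The edges are listed below.
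\begin{enumerate}
\item $c$ parallel edges $(u,u')$.
\item For each $v$, lying in block $Z$: one bundle each from $s_v$ to $f_Z$, from $f_Z$ to $u$, and from $f_Z$ to $f'_Z$.
\item For each $v$: one bundle each from $u'$ to $f'_{R(v)}$ and from $f'_{R(v)}$ to $t_v$.
\end{enumerate}
This is the network of an index coding problem with disjoint side-information sets, the uniprior case of \cite{uniprior}.

\begin{lemma}\label{net1}
The network $\mathcal N_1$ is planar, has treewidth at most two, and has $O(\lceil r\rceil S+1/r)$ edges. It realizes $Q$ at rate $\frac kn$, and has a $(k,n)$ linear solution whenever $\chr\F\in Q$.
\end{lemma}
\begin{IEEEproof}
There are $5m\lceil r\rceil+c$ edges, which gives the stated bound. Apart from the pendant sources and terminals, the underlying graph is contained in the union of the edge $uu'$ and the internally disjoint paths $u,f_Z,f'_Z,u'$. Such a graph is planar and has treewidth at most two.

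Consider a $(dk,dn)$ linear solution. Let $C$ be the space of message tuples for which all edges $(u,u')$ carry zero. Its codimension is at most $cdn$. On $C$, everything received by $t_v$ is a function of the messages in $R(v)$. So $C$ is a code for the system, and \eqref{dual} gives $\rho(\F,dk)\le cdn=\theta dk$. By \eqref{thr}, $\chr\F\in Q$.

Conversely, let $\chr\F\in Q$. As $\theta k=cn$ is an integer, some fitting matrix $H$ with $k\times k$ blocks has rank at most $cn$. The node $u$ receives the whole message tuple $x$ and describes $Hx$ to $u'$ with $cn$ symbols. The node $u'$ sends $(Hx)_v$ to $f'_{R(v)}$. That node knows $x_w$ for all $w\in R(v)$, so it recovers $x_v$ and forwards it to $t_v$.
\end{IEEEproof}

\subsection{Network for rates above one}
When $r$ is large, one session for each variable is too expensive. We pool the sessions into two groups and couple them by butterflies, as in the reductions of Kamath \textit{et al.} \cite{kamath} and Fahim and Cadambe \cite{fahim}. The new difficulty is that the total rate of a group need not be an integer. This leaves spare capacity, which may be much larger than the gap $1/T$. We bound the benefit of this spare capacity, and add four variables on which the bound is attained in every characteristic.

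Let $r>1$, and put
\[
h=\lceil(K_0S+4)/r\rceil,\quad m=\lceil hr\rceil,\quad \Delta=m-hr.
\]
Apply Lemma~\ref{core} with $\xi=4\Delta$, and pad to obtain a system $\Sigma$ with $m-4$ variables and threshold $\theta$. Then $c=\theta+4-4\Delta$ is a nonnegative integer. Form $\Sigma^+$ by adding variables $v_1,v_2,w_1,w_2$ with $R(v_i)=\emptyset$ and $R(w_i)=\{v_i\}$. These four coordinates vanish in every code, so
\begin{equation}\label{plus}
\rho_{\Sigma^+}(\F,d)=\rho_\Sigma(\F,d)+4d.
\end{equation}

The network $\mathcal N_2$ has two groups, $a$ and $b$, of $h$ sessions each. It has nodes $u_a,u_b,u'_a,u'_b$. For each variable $v$ of $\Sigma^+$, it has nodes $f_v,f'_v$ and an edge $e_v$ with new endpoints. The remaining edges are listed below.
\begin{enumerate}
\item A bundle from each source of group $a$ to $u_a$, and from $u'_a$ to each terminal of that group; likewise for $b$.
\item $(u_a,tail(e_v))$, $(u_b,f_v)$ and $(f_v,tail(e_v))$ for all $v$.
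\item $(head(e_v),u'_b)$, $(head(e_v),f'_v)$ and $(f'_v,u'_a)$ for all $v$.
\item $(f_w,f'_v)$ for all $v$ and all $w\in R(v)$.
\item $m$ parallel edges $(u_a,u'_b)$ and $c$ parallel edges $(u_b,u'_a)$.
\end{enumerate}

\begin{lemma}\label{net2}
For $r>1$, the network $\mathcal N_2$ has $O(S+r)$ edges. It realizes $Q$ at rate $\frac kn$, and has a $(k,n)$ linear solution whenever $\chr\F\in Q$.
\end{lemma}
\begin{IEEEproof}
Both $m$ and $c$ are $O(S+r)$. There are $4h\lceil r\rceil\le8m$ edges in 1) and $O(S)$ edges in 4). This proves the size bound.

Consider a $(dk,dn)$ linear solution, and put $D=dn$. The message vectors $\mathbf a,\mathbf b$ of the two groups each have length $(m-\Delta)D$. They can be decoded at $u'_a$ and $u'_b$, respectively. Let $x_v$ be the vector on $(u_b,f_v)$, and write $(x_v)_v=X\mathbf b$. The vectors on $e_v$ and on $(f'_v,u'_a)$ have the forms
\[
z_v=A_v\mathbf a+G_vx_v,\qquad z'_v=\Gamma_vz_v+\sum_{w\in R(v)}H_{vw}x_w .
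\]
Put $H_{vv}=\Gamma_vG_v$, and set the remaining blocks of $H$ to zero.

When $\mathbf a=0$, the node $u'_b$ recovers $\mathbf b$ from the vectors $G_vx_v$. Hence $X$ is injective, and the coranks of the $G_v$ sum to at most $\Delta D$. When $\mathbf b=0$, the node $u'_a$ recovers $\mathbf a$ from the vectors $\Gamma_vz_v$. Hence the coranks of the $\Gamma_v$ also sum to at most $\Delta D$. All diagonal blocks of $H$ can therefore be made invertible by a change of total rank at most $2\Delta D$. After normalizing the block rows, we obtain
\begin{equation}\label{loss1}
\rho_{\Sigma^+}(\F,D)\le\rank H+2\Delta D.
\end{equation}

The decoder at $u'_a$ has the form $\mathbf a=\Lambda z'+\Lambda'\mathbf b$, where $z'=(z'_v)_v$. The second term comes from the edges $(u_b,u'_a)$, so $\rank\Lambda'\le cD$. Setting $\mathbf b=0$ shows that $\Lambda$ is surjective. Setting $\mathbf a=0$ gives $\Lambda HX=-\Lambda'$. The kernel of $\Lambda$ and the cokernel of $X$ both have dimension $\Delta D$, so
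\begin{equation}\label{loss2}
\rank H\le cD+2\Delta D.
\end{equation}
By \eqref{plus}, \eqref{loss1} and \eqref{loss2}, $\rho_\Sigma(\F,D)\le(c+4\Delta-4)D=\theta D$. Hence $\chr\F\in Q$.

Conversely, let $\chr\F\in Q$. Both $\Delta n=mn-hk$ and $\theta n$ are integers. Choose a matrix $H$ with $n\times n$ blocks that fits $\Sigma$ and has rank at most $\theta n$. The edges $(u_a,u'_b)$ carry all of $\mathbf a$.

Assign to each variable $v$ of $\Sigma$ its own $n$-symbol pieces $a_v$ of $\mathbf a$ and $b_v$ of $\mathbf b$. Send $b_v$ to $f_v$ and $a_v+b_v$ on $e_v$. Then $u'_b$ recovers $b_v$, and $f'_v$ can send $a_v+\sum_wH_{vw}b_w$ to $u'_a$. All of this interference is cancelled with $\theta n$ symbols on the edges $(u_b,u'_a)$.

For the four extra variables, use the same scheme with $H=I$ in $(1-\Delta)n$ of the $n$ coordinates. This takes $4(1-\Delta)n$ more symbols on the edges $(u_b,u'_a)$, for a total of $cn$. In each of the other $\Delta n$ coordinates, proceed as follows.
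\begin{itemize}
\item Send $a_{v_1}$ on $e_{v_1}$ and $a_{w_1}+b_{w_1}$ on $e_{w_1}$. Route $b_{w_1}$ through $f_{v_1}$ to $f'_{w_1}$, where it is subtracted. Forward $a_{v_1}$ and $a_{w_1}$ to $u'_a$.
\item Send $a_{v_2}+b_{v_2}$ on $e_{v_2}$ and $b_{w_2}$ on $e_{w_2}$. Route $b_{v_2}$ through $f_{v_2}$ and $f'_{w_2}$ to $u'_a$, which subtracts it from the sum forwarded by $f'_{v_2}$.
\end{itemize}
Each such coordinate delivers three symbols to each group without using the edges $(u_b,u'_a)$. Altogether each group receives $mn-\Delta n=hk$ symbols, as required.
\end{IEEEproof}

\begin{theorem}\label{upper}
Let $r=\frac kn>0$ and $1\le j\le N/2$. Let $Q$ be a member of $\mathcal P(N,j)$ or the complement of one. Then $Q$ is realized at rate $r$
\begin{enumerate}
\item by a multiple-unicast network with $O(r+1/r+\Phi)$ edges, and
\item by a planar multiple-unicast network of treewidth at most two with $O(1/r+\lceil r\rceil\Phi)$ edges.
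\end{enumerate}
Both networks have a $(k,n)$ linear solution over every finite field whose characteristic belongs to $Q$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{program} gives $S=O(\Phi)$. Lemma~\ref{net1} proves 2), and also 1) when $r\le1$. Lemma~\ref{net2} proves 1) when $r>1$.
\end{IEEEproof}

\section{Lower bounds for multiple-unicast networks realizing a given finite/co-finite set of primes}\label{sec5}
Call a set of primes \emph{proper} if it is neither empty nor the set of all primes.

\begin{lemma}\label{easy}
Suppose that a multiple-unicast network with $E$ edges and $h$ sessions realizes a proper set at rate $r$. Then $E\ge h\lceil r\rceil$ and $h>1/r$, and the treewidth is at least two.
\end{lemma}
\begin{IEEEproof}
The network has a solution over some field. So every source has at least $\lceil r\rceil$ outgoing edges and a directed path to its terminal. If $hr\le1$, routing along these paths would be a solution over every field. Hence $h>1/r$.

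If the treewidth is at most one, the underlying graph is a forest and each session has only one route. The parallel edges between two adjacent nodes separate the sources from the terminals of all sessions routed through them. If there are $h'$ such sessions, the cut-set bound shows that there are at least $h'r$ such edges. Routing would again be a solution over every field.
\end{IEEEproof}

\begin{theorem}\label{lower}
Fix a rational $r>0$ and $1\le j\le N/2$. Each of the following statements holds for all but at most $2^{B/2}$ of the $2^B$ sets $P\in\mathcal P(N,j)$.
\begin{enumerate}
\item Every multiple-unicast network realizing $P$ or its complement at rate $r$ has $\Omega(r+1/r+\Phi)$ edges.
\item If $r\le\log(B+1)$, every such network that is planar has $\Omega(1/r+\lceil r\rceil\Phi)$ edges.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{easy} gives $E\ge\max(r,1/r)$ for every $P$. For the remaining term we count networks, in the manner of Shannon's bound for circuits. At the given rate, a network realizes exactly one set and so accounts for at most one $P$.

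Delete isolated nodes. A network with at most $E$ edges that realizes a proper set has at most $2E$ nodes and at most $E$ sessions. Listing the endpoints of the edges and of the sessions shows that there are at most $E^2(2E)^{4E}\le(2E)^{6E}$ such networks. Hence, outside at most $2^{B/2}$ sets, the number of edges satisfies $6E\log(2E)>B/2$. If $E\ge B$, then $E\ge\Phi$. Otherwise $\log(2E)\le2\log(B+1)$, and $E>\Phi/24$. This proves 1), and also 2) for $r\le1$.

Now let $1<r\le\log(B+1)$. Up to isomorphism, there are $2^{O(E)}$ planar multigraphs with at most $E$ edges and no isolated nodes \cite{tutte}. Each has at most $2^E$ orientations. By Lemma~\ref{easy} there are at most $E/r$ sessions. So the number of planar networks is $2^{O(E+(E/r)\log 2E)}$, and outside at most $2^{B/2}$ sets we have
\[
E+(E/r)\log(2E)=\Omega(B).
\]
If $E\ge B$, then $E\ge r\Phi$. Otherwise the left side is at most $3(E/r)\log(B+1)$, and again $E=\Omega(r\Phi)$.
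\end{IEEEproof}

\begin{corollary}
Let $r>0$ be rational and let $N\ge4$.
\begin{enumerate}
\item Each of the first $N$ primes, as a one-element set, is realized at rate $r$ with $O(r+1/r+\log N/\log\log N)$ edges. This order is optimal for all but $\sqrt N$ of them.
\item Every nonempty subset of the first $N$ primes is realized at rate $r$ with $O(r+1/r+N/\log N)$ edges. This order is optimal in the worst case.
\end{enumerate}
The same statements hold for the complements of these sets.
\end{corollary}
\begin{IEEEproof}
For 1), take $j=1$ in Theorems~\ref{upper} and~\ref{lower}. For the upper bound in 2), regard the set as a member of $\mathcal P(2N,j)$, where $B\le2N$. For the lower bound, take $j=\lfloor N/2\rfloor$.
\end{IEEEproof}

\section{Conclusion}\label{sec6}
We have determined, up to an absolute constant and at every rational rate, the number of edges that a multiple-unicast network needs in the worst case to include or exclude exactly $j\le N/2$ prescribed primes among the first $N$. The same number is needed for all but a fraction $2^{-B/2}$ of these sets. Treewidth two is enough at every rate and is necessary. Our networks of treewidth two have optimal worst-case order among all multiple-unicast networks for $r\le1$, and among planar ones for $r\le\log(B+1)$. We have not determined the planar optimum at higher rates. The term $\Phi$ in the lower bounds comes from counting, so it does not identify a particular set of primes that is expensive.

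\end{document}
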